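# Real-Time Hierarchical Aggregation with Quantization: Fundamental Limit and Optimal Aggregation Interval

Claude

*Autonomous unpublished manuscript*

**Abstract**—In hierarchical federated learning (FL), model updates are added and re-quantized at every level between the clients and the cloud. A link of fixed bit rate can carry frequent coarse updates or infrequent precise ones. Existing analyses compare these options through upper bounds for particular algorithms. In this paper, we find the optimum over all causal uplink codes. We model each client's accumulated gradient noise as a Brownian motion and ask how closely the cloud can track the aggregate. For $L$ levels with rates $R_1,\dots,R_L$, the smallest normalized mean squared error converges, as the fan-in and the model dimension grow, to
$$\inf_{\tau>0}\Big\{\frac{\tau}{2}+\sum_{j=1}^L\frac{\tau}{e^{2R_j\tau}-1}\Big\}.$$
The converse is uniform in the dimension and allows arbitrary memory, structured codes and event-triggered transmission. The limit is attained by synchronous aggregation at interval $\tau$ with error feedback. The best interval is zero for a single server and strictly positive for every deeper hierarchy. With equal rates, the optimal error grows logarithmically in the depth, whereas continuous uploading gives linear growth.

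## I. Introduction

Hierarchical FL places edge servers between the clients and the cloud. Each edge server combines the updates of its clients, so the backhaul carries one vector instead of many. Quantization reduces the load further, but its error now enters at every level. The designer must decide how often each level communicates and how precisely.

Liu, Zhang, Song and Letaief [1] studied this choice for their Hier-Local-QSGD algorithm and found a surprising effect. Once client quantization is coarse enough, their convergence bound improves when clients upload *less* often. They pointed out that single-server bounds show no such effect. Their experiments confirmed the reversal, although not at the predicted threshold. Their bound is also independent of the edge-client association.

These findings concern an upper bound for one algorithm. They leave open whether the hierarchy itself favors infrequent communication, or whether a better code would remove the effect. To decide this, one must compare all codes at equal bit rates.

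In this paper, we make that comparison in the noise-dominated IID regime and obtain the exact limit for large fan-in.

### A. Related Works

Convergence bounds for hierarchical FL appear in [1]–[3], and error feedback is analyzed in [4]. A rate-distortion treatment of single-server aggregation is given in [5].

Causal compression of a Gauss–Markov source over one link is classical [6]–[8]. For Brownian motion it gives the error $1/(2R)$, approached by arbitrarily frequent messages. Guo and Kostina [9] solve a variant in which transmission times carry information for free. Kostina and Hassibi [10] study several encoders connected directly to one decoder. None of these models has a server that adds and re-quantizes.

Lossy summation over relays has been studied without a real-time constraint. Cuff, Su and El Gamal [11] give inner and outer bounds for two hops. Yang, Grover and Kar [12] show that distortion accumulates on trees whose nodes all hold data, with bounds that meet as the distortion vanishes. Our servers hold no data and our messages have finite resolution. We know of no earlier exact characterization of real-time aggregation through such servers.

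The proof adapts several known ideas.

- Lemma 1 uses predictive dithered quantization [13]–[15].
- Lemma 2 uses Fisher-information projections in the spirit of [16], applied to a Stein-type residual that also appears in [17].
- Lemmas 3 and 4 use the sequential entropy bound and the Kalman test channel of [6]–[8].
- Lemma 5(a) is analogous to balancedness in deep linear networks [18].
- Lemma 5(c) is a finite form of the nonnegativity of the Lyapunov exponent in the Thouless formula [19].
- Lemma 6 is a sign-variation argument of the kind in [20].

### B. Contributions

- We determine the limiting optimal tracking error for every depth and all link rates. The converse holds for all causal uplink codes, uniformly in the model dimension.
- We derive two design guidelines. A hierarchy has a strictly positive optimal aggregation interval, while a single server does not. The edge-client association has no effect on the limit.
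- We characterize the optimal interval by one scalar equation. For a client-edge-cloud system with equal rates, each message should carry about $1.18$ bits per coordinate, whatever the rate.

Section II describes the system. Section III gives the main result and outlines its proof. Section IV selects the interval, and Section V evaluates the formulas. The appendix proves all lemmas.

## II. System Description

Logarithms are natural. We write $\mathsf H$, $\mathsf h$ and $\mathsf I$ for entropy, differential entropy and mutual information. The Euclidean norm is $|\cdot|$. For a random vector, $\|X\|^2=\mathbb E|X|^2$.

### A. Aggregation Problem

The network is a rooted tree. Its root is the cloud, and its $n$ leaves are the clients, all at depth $L$. The other nodes are servers. Clients transmit on level 1, their parents on level 2, and so on. Thus $L=1$ is single-server FL and $L=2$ is the architecture of [1].

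Client $i$ observes a standard Brownian motion $W_i(t)\in\mathbb R^d$, independent across clients. If node $v$ has $n_v$ clients in its subtree, let $W_v=n_v^{-1/2}\sum_iW_i$, summed over those clients. The cloud must track $W=W_{\rm cloud}$.

**Table I. Key notations**

| Symbol | Definition |
|---|---|
| $L$, $d$ | Number of levels, model dimension |
| $m$ | Lower bound on the server fan-in |
| $R_j$ | Rate of a level-$j$ link, in nats per coordinate per unit time |
| $\tau$ | Aggregation interval |
| $q_j$ | Ratio of quantization noise power to input power on level $j$ |
| $D$ | Time-averaged tracking error per coordinate |

A *code* chooses a slot length and a shared random variable $\omega$ independent of the sources. At the end of each slot, the nodes transmit in order of level. Each sends its parent a message from a countable set, which may include silence. The message may be any function of $\omega$ and of everything the node has observed or received from its children.

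Let $M_v^t$ be the messages of $v$ up to time $t$. The code has rates $R=(R_1,\dots,R_L)$ if every level-$j$ node satisfies
$$\limsup_{t\to\infty}\frac{\mathsf H(M_v^t\mid\omega)}{d\,t}\le R_j .$$
Information carried by timing is therefore charged. The cloud forms $\hat W(t)$ from $\omega$ and the messages received by time $t$. Its error is
$$D=\liminf_{t\to\infty}\frac1{d\,t}\int_0^t\|W(r)-\hat W(r)\|^2\,dr .$$

To relate this to learning, view $W_i$ as accumulated gradient noise, with step size $\eta$ and noise variance $\sigma^2$ per step. Then $\eta^2\sigma^2D/n$ is the mean squared distance between the cloud model and the iterate obtained with unlimited communication. This is the term through which delay and compression enter perturbed-iterate analyses [4].

### B. Periodic Aggregation with Error Feedback

Fix $\tau>0$ and $q_1,\dots,q_L>0$. Let $Q_j$ be a nearest-point lattice quantizer whose Voronoi cell has second moment $\tau q_j(1+q_j)$ per coordinate.

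**Algorithm 1.** Each level-$j$ node $v$ draws an initial residual $y_{v,0}\sim\mathcal N(0,\tau q_jI)$ from $\omega$. At time $k\tau$, for $k=1,2,\dots$, the nodes act in order of level.

1. A client takes $a_{v,k}=W_v(k\tau)-W_v((k-1)\tau)$. A server or the cloud takes $a_{v,k}=\sum_c\sqrt{n_c/n_v}\,o_{c,k}$, summed over its children.
2. Node $v$ forms $u=y_{v,k-1}+a_{v,k}$ and sends $Q_j(u+z)$. Here $z$ is a fresh shared dither, uniform on the Voronoi cell.
3. Node $v$ and its parent compute $o_{v,k}=(Q_j(u+z)-z)/(1+q_j)$. Node $v$ keeps $y_{v,k}=u-o_{v,k}$.

The cloud outputs $\hat W(t)=\sum_{k\le t/\tau}a_{{\rm cloud},k}-\sum_v\sqrt{n_v/n}\,y_{v,0}$. Sums over $v$ exclude the cloud throughout.

## III. Performance Analysis

The converse needs one assumption on the network.

**Assumption 1 (Fan-in $m$).** Every child $c$ of every server $v$ satisfies $n_c\le n_v/m$.

For $L=2$, this says that each edge server has at least $m$ clients. Nothing is assumed about the fan-in of the cloud.

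### A. Analysis Challenges

1. *Server inputs are not Gaussian.* They are sums of codewords, and structured codes can make such sums cheap to describe [21]. General Wasserstein central limit theorems [22], [23] need the number of summands to grow with $d$. In FL, $d$ is far larger than $m$.
2. *The Gaussian problem is not convex.* Each level shapes the source that the next level must compress.
3. *Coordinates need not be coded separately.* A code may mix them differently at each time, so its covariance matrices need not commute.

### B. Main Result and Discussions

Define
$$D(\tau,R)=\frac\tau2+\sum_{j=1}^L\frac{\tau}{e^{2R_j\tau}-1},\qquad D^*(R)=\inf_{\tau>0}D(\tau,R).\tag{1}$$

**Theorem 1 (Limit of real-time hierarchical aggregation).** Fix $L\ge1$, $R\in(0,\infty)^L$ and $\varepsilon>0$.

(a) There is $m_0=m_0(L,R,\varepsilon)$ with the following property. On every tree satisfying Assumption 1 with $m\ge m_0$, and in every dimension $d$, every code with rates $R$ has $D\ge D^*(R)-\varepsilon$.

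(b) There is $d_0=d_0(L,R,\varepsilon)$ such that, on every tree and for every $d\ge d_0$, Algorithm 1 with suitable parameters has rates $R$ and $D\le D^*(R)+\varepsilon$.

**Remark 1.** With $q_j=1/(e^{2R_j\tau}-1)$, the error is $\tau(\frac12+q_1+\dots+q_L)$. The first term is the mean age of the last update. The other terms are the residuals held at the successive levels.

**Remark 2.** The cut-set bound is $\max_j1/(2R_j)$. Continuous uploading, $\tau\to0$, gives $\sum_j1/(2R_j)$. For $L\ge2$, the limit $D^*$ lies strictly between them.

**Remark 3.** Assumption 1 cannot be dropped. If every server has one child, forwarding the messages approaches the cut-set bound.

**Remark 4.** The theorem concerns the tracking of Gaussian noise. It is not a lower bound on optimization error for general losses. It does not cover encoders that exploit downlink messages. The proof uses compactness and gives no numerical value for $m_0$.

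### C. Examples of System Design Guidelines

*1) Infrequent communication is optimal in a hierarchy.* The slope of $D(\cdot,R)$ at zero is $(1-L)/2$. For $L=1$, we have $D(\tau,R)=\frac\tau2\coth(R\tau)$, so any waiting hurts. For $L\ge2$, some waiting always helps, because it reduces the residual on every level while the age is paid only once. By Theorem 1(a), no other schedule or code does better in the limit. This is a fixed-rate counterpart of the effect observed in [1].

*2) The association does not affect the limit.* Let $L=2$, with $s$ edge servers. Given $\omega$, their subtrees are independent, so the cloud's minimum error is the size-weighted average of their errors. Servers with fewer than $m_0$ clients hold at most $sm_0$ clients in total. Hence every association satisfies
$$D\ge(1-sm_0/n)(D^*-\varepsilon)$$
for $\varepsilon<D^*$. Every association also achieves $D^*+\varepsilon$ for large $d$.

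### D. Proof Outline

Part (b) rests on the following lemma.

**Lemma 1.** Algorithm 1 has $D=\tau(\frac12+\sum_jq_j)$. With suitable lattices, its level-$j$ rate is at most $\frac1{2\tau}\log(1+1/q_j)+o(1)$ as $d\to\infty$, uniformly over trees.

For part (a), we first reduce arbitrary codes to a Gaussian problem. Let $\mathsf K(X)$ be the relative entropy of a centered vector $X$ from the Gaussian with the same covariance. Say that $X$ has *proxy* $\kappa$ if $\mathbb Ee^{\langle\theta,X\rangle}\le e^{\kappa|\theta|^2/2}$ for all $\theta$.

**Lemma 2.** Let $Z_1,\dots,Z_m\in\mathbb R^p$ be independent with proxy 1, and let $G$ be an independent standard Gaussian vector. For every $\sigma>0$,
$$\mathsf K\Big(\sum_iZ_i+\sigma\sqrt m\,G\Big)\le\frac{(3+1/\sigma)^2}{2\sigma^4}\,\frac p{\sqrt m}.$$

**Lemma 3.** Let $X=(X_1,\dots,X_N)$ be a martingale started at $X_0=0$, with increment covariances $\Delta_k\succ0$. Let $(\mathcal G_k)$ be a subfiltration of its filtration. Suppose $Y_k=\operatorname{Cov}(X_k-\mathbb E[X_k\mid\mathcal G_k])\succ0$. Put $Y_0=0$ and $P_k=Y_{k-1}+\Delta_k$. Then $Y_k\preceq P_k$, and
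$$\sum_{k=1}^N\log\frac{\det P_k}{\det Y_k}\le2\,\mathsf I(X;\mathcal G_N)+2\,\mathsf K(X).$$

Fix $N$ steps of length $\delta$, and let $T=N\delta$. Call a $dN\times dN$ matrix *causal* if it is block lower triangular with $d\times d$ blocks. Let $J$ be the causal matrix with blocks $\delta I$ on and below the diagonal. For $\lambda\in(0,\infty)^L$, define
$$\mathcal L=\|J\|_F^2+\|F\|_F^2-2\langle J,FA_L\cdots A_1\rangle-\sum_{j=1}^L\lambda_j\log\det(I-A_j^\top A_j).\tag{2}$$
Here $F,A_1,\dots,A_L$ are causal and $\|A_j\|_{\rm op}<1$. Let $g_{N,\delta}(\lambda)$ be the infimum of $\mathcal L/(dT)$ over these matrices and over all $d$.

**Lemma 4 (Reduction).** For all $N,\delta,\lambda$ and $\varepsilon>0$ there is $m_0$ such that, under Assumption 1 with $m\ge m_0$, every code in every dimension satisfies
$$D+2\lambda\cdot R\ge g_{N,\delta}(\lambda)-\delta-\varepsilon .$$

We do not diagonalize problem (2). Instead, we show that one scalar function determines the rates of all levels at an optimum.

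**Lemma 5 (Common spectrum).** For fixed $d$, the minimum of (2) is attained. At a minimizer, let
$$\Gamma(z)=\frac1{dT}\sum_w\log(1+zw),\qquad z\notin(-\infty,0],$$
where $w$ runs over the eigenvalues of $FF^\top$. Then:

(a) $-\log\det(I-A_j^\top A_j)=dT\,\Gamma(1/\lambda_j)$ for every $j$;

(b) $\Gamma(x)\le\sqrt x$ for $x>0$;

(c) $\operatorname{Re}\Gamma(z)\ge-T^{-1}\log(1+T^2|z|^2/|\operatorname{Im}z|)$ for nonreal $z$.

The corresponding function for periodic aggregation is
$$\Gamma_\tau(x)=\frac2\tau\operatorname{arsinh}\frac{\tau\sqrt x}2 .$$

**Lemma 6 (Single crossing).** Every sequence of functions from Lemma 5 with $T\to\infty$ has a subsequence converging pointwise on $(0,\infty)$. For every $\tau>0$, its limit $\Gamma$ satisfies
$$\Gamma(x)\ge\Gamma_\tau(x)\ \Longrightarrow\ \Gamma(x')\ge\Gamma_\tau(x')\quad\text{for all }x'\ge x .$$

Let $\bar g(\lambda)=\inf_{\tau,R}\{D(\tau,R)+2\lambda\cdot R\}$.

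**Lemma 7.** For fixed $\tau$, the infimum over $R$ is attained at $2R_j=\Gamma_\tau(1/\lambda_j)$ and equals
$$\ell(\tau,\lambda)=\frac1\tau\int_0^\tau\Big[\sum_j\sqrt{4\lambda_j+r^2}-(L-1)r\Big]dr .\tag{3}$$
For $L\ge2$, the function $\ell(\cdot,\lambda)$ has a positive minimizer. For all $L$ and $R$, some $\lambda$ satisfies $\bar g(\lambda)=D^*(R)+2\lambda\cdot R$.

**Lemma 8.** Let $g(\lambda)=\liminf g_{N,\delta}(\lambda)$, taken as $\delta\to0$ and $\log(2N)/T\to0$. Then $g\ge\bar g$.

*Proof of Theorem 1.* For (a), take $\lambda$ from Lemma 7. By Lemma 8, choose $N$ and $\delta\le\varepsilon/3$ with $g_{N,\delta}(\lambda)\ge\bar g(\lambda)-\varepsilon/3$. Lemma 4 with tolerance $\varepsilon/3$ gives
$$D\ge\bar g(\lambda)-2\lambda\cdot R-\varepsilon=D^*(R)-\varepsilon .$$
For (b), choose $\tau>0$ and $R_j'<R_j$ with $D(\tau,R')\le D^*(R)+\varepsilon$. Apply Lemma 1 with $q_j=1/(e^{2R_j'\tau}-1)$. ∎

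## IV. Aggregation Interval Selection

Let $b(x)=x/(e^x-1)$ and $\beta(x)=-b'(x)$.

**Theorem 2.** For $L\ge2$, the optimal interval $\tau^*$ in (1) is the unique solution of
$$\sum_{j=1}^L\beta(2R_j\tau)=\frac12 .\tag{4}$$
It increases strictly when any rate is lowered. Each message on the fastest level carries more than $1.17$ bits per coordinate. If all rates equal $R_0$, then $D^*\sim(\log L)/(4R_0)$ as $L\to\infty$.

*Proof.* We have $b(x)=\frac x2\coth\frac x2-\frac x2$ and $(y\coth y)''=2(y\coth y-1)/\sinh^2y>0$. So $\beta$ decreases strictly from $1/2$ to $0$. Since $\partial_\tau D=\frac12-\sum_j\beta(2R_j\tau)$, the first two claims follow.

On the fastest level, $\beta(2R_j\tau^*)\le1/4<\beta(1.63)$. Hence $R_j\tau^*/\log2>1.63/(2\log2)>1.17$.

For equal rates, $2R_0D^*=\min_x\{x/2+Lb(x)\}$. The choice $x=\log L+2\log\log L$ gives $(\frac12+o(1))\log L$. Conversely, $x/2\ge\frac12\log L$ if $x\ge\log L$, and $Lb(x)\ge\log L$ otherwise. ∎

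Scaling all rates by a common factor rescales $\tau^*$ and leaves the message sizes $R_j\tau^*$ unchanged. A uniformly slower network should therefore keep its quantization precision and upload less often.

## V. Numerical Results

Table II evaluates (1) and (4) for equal rates $R_0$. Errors are in units of $1/R_0$.

**Table II. Optimal and continuous aggregation**

| Levels $L$ | Cut-set bound | Optimal error | Continuous uploading | Optimal bits per coordinate per message |
|---|---|---|---|---|
| 1 | 0.5 | 0.500 | 0.5 | $\to0$ |
| 2 | 0.5 | 0.805 | 1.0 | 1.18 |
| 3 | 0.5 | 0.959 | 1.5 | 1.71 |
| 4 | 0.5 | 1.062 | 2.0 | 2.05 |
| 8 | 0.5 | 1.297 | 4.0 | 2.80 |

By Theorem 2, the optimum differs from each benchmark by an unbounded factor as the depth grows.

## VI. Conclusions

This paper determined the large-fan-in limit of real-time aggregation over a quantized hierarchy. Synchronous periodic aggregation with error feedback is asymptotically optimal among all causal uplink codes. Its optimal interval is positive exactly when there is an intermediate server. The exact error at small fan-in, the value of downlink feedback, and criteria that also charge for stale edge models remain open.

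## Appendix: Proofs of Key Lemmas

### Proof of Lemma 1

We use three facts from [13], [14].

- The dithered error $\zeta=Q(u+z)-z-u$ is uniform on the Voronoi cell and independent of all variables that are independent of $z$.
- If the cell has volume $\mathcal V$, then $\mathsf H(Q(u+z)\mid z)=\mathsf h(u+\zeta)-\log\mathcal V$.
- There are lattices whose normalized second moment $\mu_d=\|\zeta\|^2/(d\,\mathcal V^{2/d})$ tends to $1/(2\pi e)$.

Use the inner product $\mathbb E\langle\cdot,\cdot\rangle/d$, and call its squared norm *power*. Consider a node with parameter $q$ whose inputs $a_k$ are orthogonal with power $\tau$. This holds for clients.

Suppose that $y_{k-1}$ has power $\tau q$ and is orthogonal to the earlier outputs. Then $u$ has power $\tau(1+q)$. The output $o_k=(u+\zeta)/(1+q)$ has power $\tau$, and its inner product with $u$ is $\tau$. So $y_k=u-o_k$ is orthogonal to $o_k$ and has power $\tau q$. Both $y_k$ and $o_k$ are orthogonal to the earlier outputs, because $y_{k-1}$, $a_k$ and $\zeta$ are.

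By induction, the outputs are orthogonal with power $\tau$. Different subtrees are independent, so the same holds for the parent's inputs, and hence at every node.

Telescoping gives $W(k\tau)-\hat W(k\tau)=\sum_v\sqrt{n_v/n}\,y_{v,k}$. These residuals are orthogonal. Indeed, the residual of an ancestor of $v$ is a linear combination of $o_{v,1},\dots,o_{v,k}$ and centered terms independent of the subtree of $v$. The error at time $k\tau$ therefore has power $\tau\sum_jq_j$. Between updates it grows by $t-k\tau$, which averages to $\tau/2$.

Finally, $u+\zeta$ has power $\tau(1+q)^2$. By the Gaussian maximum entropy bound, each message has conditional entropy at most $\frac d2\log\big(2\pi e\mu_d(1+1/q)\big)$. ∎

### Proof of Lemma 2

Let $S=\sum_iZ_i$ and $C=\operatorname{Cov}S$. For $v\ge m\sigma^2$, put
$$U_v=S+\sqrt v\,G,\qquad \mathcal R_v=\mathbb E[S-v^{-1/2}CG\mid U_v].$$
The score of $U_v$ is $\rho=-v^{-1/2}\mathbb E[G\mid U_v]$. From $U_v=\mathbb E[S\mid U_v]+\sqrt v\,\mathbb E[G\mid U_v]$ we get
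$$\rho+(C+vI)^{-1}U_v=(C+vI)^{-1}\mathcal R_v .$$
Also $\mathsf K(U_v)\le\frac12\log\det(I+C/v)\to0$. De Bruijn's identity therefore gives
$$\mathsf K(U_{m\sigma^2})=\frac12\int_{m\sigma^2}^\infty\|(C+vI)^{-1}\mathcal R_v\|^2dv\le\frac12\int_{m\sigma^2}^\infty\frac{\|\mathcal R_v\|^2}{v^2}\,dv.\tag{5}$$

Let $k=\lceil\sqrt m\rceil$ and $\gamma=k/v$. Pad with zero vectors and split the summands into $k$ blocks of size $k$. With independent standard Gaussian vectors $G_i$, put $O_i=\sqrt\gamma Z_i+G_i$ and $a_i=\mathbb E[Z_i\mid O_i]$.

Apply the Donsker–Varadhan inequality to the posterior of $Z_i$, with test function $\langle a_i,\cdot\rangle$. Together with the Gaussian channel bound, this gives
$$\|a_i\|^2\le2\,\mathsf I(Z_i;O_i)\le\gamma p .$$
Given $Z_i$, expand $a_i$ in Hermite polynomials of $G_i$:
$$a_i=\psi_i(Z_i)+B_i(Z_i)G_i+r_i,$$
where $r_i$ contains the degrees two and higher. Since $\mathbb E[G_i\mid O_i]=O_i-\sqrt\gamma a_i$,
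$$\mathbb EB_i=\mathbb E[a_iG_i^\top]=\sqrt\gamma\,(\operatorname{Cov}Z_i-\operatorname{Cov}a_i).$$

Fix a block $\mathcal B$ and realize $G$ as $k^{-1/2}\sum_{i\in\mathcal B}G_i$. Then $U_v$ is a function of $(O_i)_{i\in\mathcal B}$ and the other summands. So $\mathbb E[Z_i\mid U_v]=\mathbb E[a_i\mid U_v]$ for $i\in\mathcal B$.

Condition first on all the summands and on $G$. This replaces $G_i$ by $G$ and multiplies the part of degree $l$ by $k^{-l/2}$. The centered first-degree parts then have total squared norm at most $k^{-1}\sum_{\mathcal B}\mathbb E\|B_i\|_F^2$, by independence. The higher-degree parts are orthogonal to them and have total squared norm at most $k^{-1}\sum_{\mathcal B}\|r_i\|^2$. Hence
$$\Big\|\mathbb E\Big[\sum_{i\in\mathcal B}\big(Z_i-\psi_i-k^{-1/2}(\mathbb EB_i)G\big)\Bigm|U_v\Big]\Big\|^2\le\frac1k\sum_{i\in\mathcal B}\|a_i\|^2\le\gamma p .$$

This bound depends only on the law of $(Z_1,\dots,Z_m,G)$, so we may combine all blocks by the triangle inequality. Moreover,
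$$\Big\|\sum_i\psi_i\Big\|^2\le m\gamma p,\qquad\Big\|\sum_i\operatorname{Cov}a_i\Big\|_F^2\le m\cdot m\gamma p .$$
Using $\sqrt{\gamma/k}=v^{-1/2}$ and $k\le2\sqrt m$, we obtain
$$\|\mathcal R_v\|\le\sqrt{m\gamma p}\,\big(3+\sqrt{m/v}\big)\le(3+1/\sigma)\sqrt{2m^{3/2}p/v}.$$
Substitution in (5) finishes the proof. ∎

### Proof of Lemma 3

Let $\hat X_k=\mathbb E[X_k\mid\mathcal G_k]$. The estimate $\hat X_{k-1}$ of $X_k$ has error covariance $P_k$, so $Y_k\preceq P_k$.

We may assume that the right side of the claim is finite. Since the increments are uncorrelated,
$$\mathsf h(X)=\tfrac12\sum_k\log\det(2\pi e\Delta_k)-\mathsf K(X).$$
The chain rule in reverse time gives
$$\mathsf h(X\mid\mathcal G_N)\le\mathsf h(X_N\mid\mathcal G_N)+\sum_{k<N}\mathsf h(X_k\mid X_{k+1},\mathcal G_k).$$
The first term is at most $\frac12\log\det(2\pi eY_N)$. For the others, estimate $X_k-\hat X_k$ linearly from $X_{k+1}-\hat X_k$. The error covariance is $(Y_k^{-1}+\Delta_{k+1}^{-1})^{-1}$, whose determinant is $\det Y_k\det\Delta_{k+1}/\det P_{k+1}$. Apply the Gaussian maximum entropy bound, subtract from $\mathsf h(X)$, and use $P_1=\Delta_1$. ∎

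### Proof of Lemma 4

*Step 1: Finite blocks.* Divide time into blocks of length $T$. At the start of each block, reveal $\omega$ and all past source paths to every node. Earlier messages are functions of what is revealed. So the conditional entropies of the blocks of messages of $v$ sum to at most $\mathsf H(M_v^t\mid\omega)$.

Fix a block and the revealed values. We now have a deterministic code for fresh Brownian motions. Index the grid times $k\delta$ by $k$, and let $M_v$ be the messages of $v$ in the block. Let $E_k$ be the cloud's minimum mean squared error at time $k\delta$. For $(k-1)\delta<t\le k\delta$, causality gives $E_k\le\|W(t)-\hat W(t)\|^2+d\delta$. It therefore suffices to prove
$$\delta\sum_kE_k+2\sum_v\frac{n_v}n\lambda_{j(v)}\mathsf H(M_v)\ge dT\,\big(g_{N,\delta}(\lambda)-\varepsilon\big),\tag{6}$$
where $j(v)$ is the level of $v$. Averaging (6) over the revealed values and the blocks gives the lemma.

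*Step 2: Covariance constraints.* Let $Z_{v,k}$ be the conditional mean of $W_v(k\delta)$ given the messages sent by $v$ so far. Let $X_{v,k}$ be its conditional mean given the inputs of $v$ so far. Both are martingales. For a client, $X_v=W_v$. Otherwise, independence of the subtrees gives
$$X_v=\sum_c\sqrt{n_c/n_v}\,Z_c .$$
Fix $0<u\le1/L$. Put $\tilde X_v=X_v+\sqrt u\,G_v$, where the $G_v$ are independent Brownian motions sampled on the grid. For a client, $\mathsf K(\tilde X_v)=0$.

For a server, Jensen's inequality shows that each $Z_{c,k}$ has proxy $T$. By summation by parts and Hölder's inequality, the stacked increments of $Z_c$ have proxy $4NT$. Assumption 1 lets us group the children greedily into at most $m$ groups, each of total weight $\sum n_c/n_v\le2/m$. Each group's contribution has proxy $8NT/m$.

The quantity $\mathsf K$ is invariant under invertible linear maps. Lemma 2, with $p=dN$ and $\sigma^2=u/(8N^2)$, thus gives $\mathsf K(\tilde X_v)\le C_0d/\sqrt m$, where $C_0$ depends only on $N$ and $u$.

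Apply Lemma 3 to $\tilde X_v$ and the messages of $v$. The error covariances are
$$Y_{v,k}=\operatorname{Cov}X_{v,k}+uk\delta I-\operatorname{Cov}Z_{v,k},\tag{7}$$
and we obtain
$$\sum_k\log\frac{\det P_{v,k}}{\det Y_{v,k}}\le2\,\mathsf H(M_v)+\frac{2C_0d}{\sqrt m}.\tag{8}$$

*Step 3: A Gaussian network.* Replace each node $v$ by the following causal linear channel. On input $x$, it forms $\tilde x=x+\sqrt u\,G_v$ and observes
$$y_{v,k}=(Y_{v,k}^{-1}-P_{v,k}^{-1})^{1/2}\,\tilde x_k+\text{independent standard Gaussian noise}.$$
It outputs the Kalman estimate of $\tilde x_k$, designed for a Gaussian input with the covariance of $X_v$. Outputs are combined with the weights $\sqrt{n_c/n_v}$.

On the design input, the filter has prior covariance $P_{v,k}$ and posterior covariance $Y_{v,k}$. By (7), its output is a Gaussian martingale with the covariance of $Z_v$. By induction on the level, every node therefore receives its design input. Also, $\log\det\operatorname{Cov}y_v$ equals the left side of (8).

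At each time, the filtering errors of different nodes are orthogonal. This holds because an ancestor of $v$ depends on the subtree of $v$ only through the past of $y_v$. The sum of these errors with weights $\sqrt{n_v/n}$ is
$$W+\sqrt u\sum_v\sqrt{n_v/n}\,G_v-x_{\rm cloud}.$$
By telescoping (7), its squared norm at time $k\delta$ is $E_k+Luk\delta d$. Since $E_k\le dT$, the triangle inequality yields
$$\|W(k\delta)-x_{{\rm cloud},k}\|^2\le E_k+8dT\sqrt{Lu}.\tag{9}$$

*Step 4: From the tree to a chain.* For each client $i$, feed one Brownian source through the $L$ channels on the path from $i$ to the cloud, with no mixing or scaling. Keep the filters fixed.

For a node $v$, average the joint covariance of the source and the input of $v$ over the chains through $v$. This average equals the joint covariance of $W_v$ and the input of $v$ in the Gaussian network. The claim follows by induction: each channel acts affinely on covariances, and a normalized independent sum averages them.

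Hence the average error of the chains obeys (9). By concavity of $\log\det$, the average of $\log\det\operatorname{Cov}y_v$ over the chains through $v$ is bounded by (8).

Now consider one chain. Let $y_0$ be its standardized source increments, so that $Jy_0=\sqrt\delta\,W$. Its observations satisfy $y_j=\Phi_jy_{j-1}+\zeta_j$, where $\Phi_j$ is causal and $\zeta_j$ is independent noise with covariance at least $I$.

Let $C_jC_j^\top=\operatorname{Cov}y_j$ be the Cholesky factorization, and put $A_j=C_j^{-1}\Phi_jC_{j-1}$. Then $A_j$ is causal, and
$$I-A_jA_j^\top=C_j^{-1}\operatorname{Cov}(\zeta_j)C_j^{-\top}\succ0 .$$
So $-\log\det(I-A_j^\top A_j)\le\log\det\operatorname{Cov}y_j$.

The output of the chain, multiplied by $\sqrt\delta$, equals $FC_L^{-1}y_L$ for a causal $F$. Its squared distance from $Jy_0$ is exactly the first three terms of (2). Averaging over the chains shows that the left side of (6) is at least
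$$dT\,g_{N,\delta}(\lambda)-8dT^2\sqrt{Lu}-\frac{2C_0d}{\sqrt m}\sum_j\lambda_j .$$
Choose $u$ small and then $m_0$ large. ∎

### Proof of Lemma 5

The first three terms of (2) are at least $(\|J\|_F-\|F\|_F)^2$. The remaining terms are nonnegative and diverge as $\|A_j\|_{\rm op}\to1$. So a minimizer exists.

(a) Let $\phi(x)=x/(1-x)$. For a causal $E$, replace $A_j$ by $(I+\epsilon E)A_j$. Multiply the next factor, $A_{j+1}$ or $F$, on the right by $(I+\epsilon E)^{-1}$. Causality and the product are preserved. Differentiating at $\epsilon=0$ shows that every causal $E$ is orthogonal to each of
$$\lambda_j\phi(A_jA_j^\top)-\lambda_{j+1}\phi(A_{j+1}^\top A_{j+1})\quad(j<L),\qquad\lambda_L\phi(A_LA_L^\top)-F^\top F .$$
These matrices are symmetric, so they vanish. Therefore every $\lambda_j\phi(A_j^\top A_j)$ has the spectrum of $FF^\top$. The identity $1/(1-x)=1+\phi(x)$ gives (a).

For the other parts, let $A=A_L\cdots A_1$, $\mathbf e=\sqrt\delta\,(I,\dots,I)^\top$ and $\mathbf b=A\mathbf e$. Both $\mathbf e$ and $\mathbf b$ are $dN\times d$ matrices of operator norm at most $\sqrt T$. The optimal $F$ is the causal part of $JA^\top$. Since $A$ is causal,
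$$F_{kl}=\sqrt\delta\,\mathbf b_l^\top\qquad(l\le k).$$
Thus $F$ is the causal part of $\mathbf e\mathbf b^\top$.

(b) The matrix $I+xFF^\top$ is the covariance of the following observation process. A Gaussian random walk with increment covariances $\mathbf b_k^\top\mathbf b_k$ is multiplied by $\sqrt{x\delta}$ and observed in unit noise. The Kalman recursion gives
$$\det(I+xFF^\top)=\prod_k\det(I+x\delta P_k),$$
where $P_k=Y_{k-1}+\mathbf b_k^\top\mathbf b_k$, $Y_k=P_k(I+x\delta P_k)^{-1}$ and $Y_0=0$. Telescoping gives $\sum_k\operatorname{tr}(P_k-Y_k)\le dT$.

Apply $\log^2(1+r)\le r^2/(1+r)$ to the $dN$ eigenvalues of the matrices $x\delta P_k$. By Cauchy–Schwarz,
$$\log\det(I+xFF^\top)\le\Big(dN\cdot x\delta\sum_k\operatorname{tr}(P_k-Y_k)\Big)^{1/2}\le dT\sqrt x .$$

(c) Write $F^\top=\mathbf b\mathbf e^\top-S$, where $S$ is strictly block lower triangular. Then $FS$ is nilpotent, so
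$$1=\det(I-zFS)=\det(I+zFF^\top)\,\det\!\big(I_d-z\,\mathbf e^\top(I+zFF^\top)^{-1}F\mathbf b\big).$$The $k$th block of $F\mathbf b$ is $\sqrt\delta\sum_{l\le k}\mathbf b_l^\top\mathbf b_l$, which gives $\|F\mathbf b\|_{\rm op}\le T^{3/2}$. Also $\|(I+zFF^\top)^{-1}\|_{\rm op}\le|z|/|\operatorname{Im}z|$. The last determinant therefore has modulus at most $(1+T^2|z|^2/|\operatorname{Im}z|)^d$. ∎

### Proof of Lemma 6

For each function in the sequence, let $\nu(E)=(dT)^{-1}\#\{w:wE\ge1\}$. This is nondecreasing, and Lemma 5(b) gives $\nu(E)\le\sqrt E/\log2$. Moreover,
$$\Gamma(z)=\int_0^\infty\frac{z\,\nu(E)}{E(E+z)}\,dE=\int_0^\infty\log(1+z/E)\,d\nu(E).\tag{10}$$
By Helly's theorem and dominated convergence, a subsequence converges on $\mathbb C\setminus(-\infty,0]$. Its limit has the form (10), with the same growth bound on $\nu$. From now on, $\Gamma$ and $\nu$ denote the limits.

By Lemma 5, $\Gamma(x)\le\sqrt x$ for $x>0$, and $\operatorname{Re}\Gamma\ge0$ off the real axis. Monotone convergence then gives
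$$U(E):=\int\log|1-E/E'|\,d\nu(E')=\lim_{\epsilon\downarrow0}\operatorname{Re}\Gamma(-E+i\epsilon)\ge0 .$$

Put $a=4/\tau^2$. Let $f$ be either $\log(1+z/E')$ or $\Gamma_\tau(z)$. The function $f(z)/(\sqrt z\sqrt{z+a})$ is analytic on the slit plane. It is $O(|z|^{-1}\log|z|)$ at infinity and has integrable singularities on the slit. Cauchy's formula on a keyhole contour gives, for $x>0$,
$$\frac{f(x)}{\sqrt{x(x+a)}}=\int_0^a\frac{\operatorname{Re}f(-E+i0)}{\pi\sqrt{E(a-E)}}\frac{dE}{x+E}+\int_a^\infty\frac{\operatorname{Im}f(-E+i0)}{\pi\sqrt{E(E-a)}}\frac{dE}{x+E}.$$
For $f=\Gamma_\tau$, the first numerator is $0$ and the second is $\pi/\tau$.

For the logarithm, integrate the formula against $d\nu(E')$. Fubini's theorem applies because $\nu(E')=O(\sqrt{E'})$, the second integrand is nonnegative, and the first has absolute integral $O(\log(1+1/E'))$. Subtracting the two formulas gives
$$\Psi(x):=\frac{\Gamma(x)-\Gamma_\tau(x)}{\sqrt{x(x+a)}}=\int_0^\infty\frac{\varphi(E)}{x+E}\,dE,$$
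where
$$\varphi(E)=\frac{U(E)}{\pi\sqrt{E(a-E)}}\quad(E<a),\qquad\varphi(E)=\frac{\nu(E)-1/\tau}{\sqrt{E(E-a)}}\quad(E>a).$$

Since $\nu$ is monotone, there is $a'\in[a,\infty]$ such that $\varphi\le0$ on $(a,a')$ and $\varphi\ge0$ elsewhere. Let $p(E)=(E-a)(E/a'-1)$, with $1/\infty=0$. Then $p\varphi\ge0$. For distinct positive $x_0,x_1,x_2$, partial fractions give
$$0\le\int_0^\infty\frac{p(E)\varphi(E)}{\prod_i(E+x_i)}\,dE=\sum_i\frac{p(-x_i)\Psi(x_i)}{\prod_{l\ne i}(x_i-x_l)} .$$
The right side is a second divided difference. Hence $\Xi(x)=(x+a)(1+x/a')\Psi(x)$ is convex.

Finally, $\Gamma(x)\le\sqrt x$ and $\Gamma_\tau(x)\sim\sqrt x$ near zero, so $\limsup_{x\downarrow0}\Xi(x)\le0$. A convex function with this property remains nonnegative once it is nonnegative. ∎

### Proof of Lemma 7

Substitute $y_j=\tau/(e^{2R_j\tau}-1)$. Then
$$\tau\ell(\tau,\lambda)=\frac{\tau^2}2+\sum_j\min_{y>0}\{\tau y+\lambda_j\log(1+\tau/y)\}.$$
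The minimizer satisfies $y_j(y_j+\tau)=\lambda_j$. Thus $2y_j=\sqrt{4\lambda_j+\tau^2}-\tau$ and $2R_j=\Gamma_\tau(1/\lambda_j)$. The derivative of $\tau\ell$ is $\tau+2\sum_jy_j$, and $\tau\ell\to0$ as $\tau\to0$. This proves (3).

The integrand of (3) is convex, so $\ell$ is convex in $\tau$. For $L\ge2$, both $\ell(\cdot,\lambda)$ and $D(\cdot,R)$ have negative slope at zero and tend to infinity. So both have positive minimizers.

Given $R$, let $\tau^*$ minimize $D(\cdot,R)$, and choose $\lambda_j$ with $\Gamma_{\tau^*}(1/\lambda_j)=2R_j$. Then $\ell(\tau,\lambda)\le D(\tau,R)+2\lambda\cdot R$, with equality at $\tau^*$. Hence $\partial_\tau\ell(\tau^*,\lambda)=0$, and convexity makes $\tau^*$ a global minimizer of $\ell$. This proves the last claim for $L\ge2$.

For $L=1$, we have $\bar g(\lambda)=2\sqrt\lambda$ and $D^*(R)=1/(2R)$. Take $\lambda=1/(4R^2)$. ∎

### Proof of Lemma 8

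*Step 1: One link.* Let $A=A_L\cdots A_1$, and let $\xi,\xi'$ be independent standard Gaussian vectors. Put $y=A\xi+(I-AA^\top)^{1/2}\xi'$. Apply Lemma 3 to $X_k=\sqrt\delta\sum_{l\le k}\xi_l$, with filtration $\sigma(\xi_{\le k},\xi')$ and $\mathcal G_k=\sigma(y_{\le k})$.

The singular values of $A$ are at most those of any $A_j$, and $Y_N\preceq TI$. Therefore
$$-\log\det(I-A_j^\top A_j)\ge2\,\mathsf I(\xi;y)\ge\sum_k\log\det(I+\delta Y_k^{-1})-d\log(N+1).$$
The first three terms of (2) equal $\|J\xi-Fy\|^2$, which is at least $\delta\sum_k\operatorname{tr}Y_k$. For every $r>0$,
$$\delta r+\lambda_j\log(1+\delta/r)\ge\delta\Big(r+\frac{\lambda_j}{r+\delta}\Big)\ge\delta\big(2\sqrt{\lambda_j}-\delta\big).$$
Summing over the eigenvalues of the $Y_k$ and passing to the limit gives
$$g(\lambda)\ge2\max_j\sqrt{\lambda_j}.\tag{11}$$
This proves the lemma for $L=1$. Assume now that $L\ge2$.

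*Step 2: Derivatives of the optimal value.* We may assume $g(\lambda)<\infty$. Choose a sequence of parameters $(N,\delta,d)$ and exact minimizers of (2) whose normalized values tend to $g(\lambda)$. Let $\Gamma$ be a limit from Lemma 6. Evaluate the same matrices at another vector $\lambda'$. Lemma 5(a) gives
$$g(\lambda')\le g(\lambda)+\sum_j(\lambda_j'-\lambda_j)\,\Gamma(1/\lambda_j).\tag{12}$$
So $g$ is finite everywhere, and the argument applies at every point. It follows that $g$ is concave and locally Lipschitz.

Scaling $\delta$ and $F$ by $c$ gives $g_{N,c\delta}(c^2\lambda)=c\,g_{N,\delta}(\lambda)$. Hence $g(c^2\lambda)=c\,g(\lambda)$. Taking $\lambda'=c^2\lambda$ in (12), with $c$ on either side of 1, yields
$$\tfrac12g(\lambda)=\sum_j\lambda_j\Gamma(1/\lambda_j).\tag{13}$$
The function $\bar g$ has the same homogeneity. By Lemma 7, it satisfies (12) and (13) with $\Gamma_\tau$ in place of $\Gamma$, where $\tau>0$ minimizes $\ell(\cdot,\lambda)$.

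*Step 3: Comparison.* Let $j_*$ index a largest coordinate of $\lambda$. For $0<t\le1$, let $\lambda(t)$ keep that coordinate and multiply all the others by $t$. Put
$$f(t)=g(\lambda(t))-\bar g(\lambda(t)).$$
At the point $\lambda(t)$, take $\Gamma$ and $\tau$ from Step 2, and set $\kappa_j=(\Gamma-\Gamma_\tau)(1/\lambda_j(t))$. By (12) and (13), for almost every $t$,
$$\tfrac12f(t)=\sum_j\lambda_j(t)\kappa_j,\qquad tf'(t)=\sum_{j\ne j_*}\lambda_j(t)\kappa_j .$$

If $\kappa_{j_*}\ge0$, then Lemma 6 makes every $\kappa_j$ nonnegative, so $f(t)\ge0$. Thus $f(t)<0$ forces $\kappa_{j_*}<0$, and hence $tf'(t)>f(t)/2$. In other words, $f(t)/\sqrt t$ is increasing on every interval where it is negative.

Suppose $f(1)<0$. By continuity, it follows that
$$f(t)\le f(1)\sqrt t\qquad\text{for all }0<t\le1.\tag{14}$$
On the other hand, take $\tau=t^{1/3}$ in (3), and use $\sqrt{c^2+r^2}-r\le\min\{c,\,c^2/(2r)\}$ for the coordinates $j\ne j_*$. As $t\to0$, this gives
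$$\bar g(\lambda(t))\le2\sqrt{\lambda_{j_*}}+O\big(t^{2/3}\log(1/t)\big).$$
Together with (11), we get $f(t)\ge-o(\sqrt t)$, which contradicts (14). Therefore $f(1)\ge0$. ∎
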